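# An All-or-Nothing Threshold for Variable Selection in Low-Rank Multivariate Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many predictors a variable selection method can handle in the sparse multivariate additive model of low Tucker rank studied by Liu, Lian and Huang (2024). The components have Hölder smoothness $d>1/2$, the design density is bounded above and below, and the errors are sub-Gaussian. The sparsity $s$, the number of responses, the ranks and the signal strength scale polynomially in the sample size $n$. Under growth conditions on these quantities, we find an explicit constant $\kappa$ such that, whenever $\kappa>0$, there is a sharp transition at $s\log p=\kappa n\log n$. Below it, an exhaustive least squares search finds almost all active predictors. Above it, in the worst case, no method finds a positive fraction of them. The constant is the minimum of three terms. One is known from linear regression. The other two come from components too fine to learn and from staircase-shaped components. For one response, constant signal strength and polynomially many predictors, the sharp sample size without a rank constraint is $s\log(p/s)/(d\log\log p)$, whereas $O(s)$ observations suffice with bounded ranks.

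**Keywords:** Additive models; Anti-concentration; Phase transition; Tucker decomposition; Variable selection.

## 1 Introduction

Sparse additive models allow nonlinear effects when the predictors far outnumber the observations. With $q$ responses and $p$ predictors, the model is

$$\mathbf y_i=\boldsymbol\mu+\sum_{j=1}^p f_j(x_{ij})+\boldsymbol\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $f_j=(f_{j1},\dots,f_{jq})^{\mathrm T}$ and at most $s$ of the $f_j$ are nonzero. Liu et al. (2024) proposed to share information among the functions $f_{jl}$ through a Tucker decomposition of their spline coefficients. Their Theorem 2 states that a penalized least squares criterion has a local minimizer with the correct active set. The dimension enters its hypotheses only through

$$\log(pKq)\ll n\min_{j\text{ active}}\sum_{l=1}^q\int f_{jl}^2,\tag{2}$$

where $K$ is the number of basis functions. For components of constant size, (2) lets $\log p$ be almost as large as $nq$.

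That local minimizer is constructed from the true active set, so the theorem does not say when the active set can be found from data. We ask how large $p$ can be for an arbitrary estimator, and how much the low-rank structure and the additional responses raise this limit. Our contributions are the following.

- First, under the growth conditions of Section 2.4, we locate the transition at $s\log p=\kappa n\log n$ whenever the explicit constant $\kappa$ is positive. Almost full selection is possible below it, and nothing can be recovered above it. A further condition, automatic for bounded ranks and constant signal strength, gives exact selection up to the same threshold.

- Second, we identify two obstructions that linear models do not have and that additional responses do not remove. To show that there are no others, we prove a sharp Littlewood–Offord inequality for sums of vector-valued Hölder functions.

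- Finally, for one response, constant signal strength and $p$ polynomial in $s$, we show that bounded ranks reduce the sample size needed for almost full selection by an unbounded factor.

For $\mathbf y\in\mathbb R^q$ we use the normalized norm $|\mathbf y|^2=q^{-1}\sum_l y_l^2$, with inner product $\langle\cdot,\cdot\rangle$. We put $\|h\|^2=\int_0^1|h|^2$ and write $\|\cdot\|_2$ for the usual Euclidean norm. The positive constants $c,C$ may change between lines and depend only on fixed parameters.

Section 2 gives the model, the estimator and the main theorem. Section 3 treats exact selection and polynomial dimension, and Section 4 concludes. All proofs are in the Appendix.

## 2 Variable selection with low-rank components

### 2.1 The parameter space

Fix $d>1/2$ and $L>0$, and let $m=\lceil d\rceil-1$. Let $\mathcal H(d,L)$ consist of the functions $g$ on $[0,1]$ whose derivatives of orders $0,\dots,m$ are bounded by $L$ and satisfy $|g^{(m)}(x)-g^{(m)}(x')|\le L|x-x'|^{d-m}$.

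Let $\mathcal F$ be the class of functions $F(\mathbf x)=\boldsymbol\mu+\sum_j f_j(x_j)$ with the following properties.

1. For all $j,l$, we have $|\mu_l|\le L$, $f_{jl}\in\mathcal H(d,L)$ and $\int f_{jl}=0$.
2. The active set $S=\{j:f_j\ne0\}$ has at most $s$ elements, and $\|f_j\|^2\ge v$ for $j\in S$.
3. For some real coefficients and some $g_1,\dots,g_{r_2}\in L^2[0,1]$,
$$f_{jl}(x)=\sum_{i_1\le r_1}\sum_{i_2\le r_2}\sum_{i_3\le r_3}T_{i_1i_2i_3}\,A_{ji_1}\,g_{i_2}(x)\,C_{li_3}.$$

By the third property, any linear spline approximation of the components has a coefficient tensor of Tucker rank at most $(r_1,r_2,r_3)$. This property is vacuous when $q=1$ and $r_1=r_2=s$, which we call the *unrestricted model*. Throughout, $v\le v_0$ for a small constant $v_0=v_0(d,L)\le1$.

### 2.2 Least squares over a net

Fix an integer $K\ge1$. For each set $T$ of at most $s$ predictors, consider the members of $\mathcal F$ with active set $T$. Choose a maximal subset $\mathcal N_T$ of them whose pairwise $L^2([0,1]^p)$ distances exceed $C_0\sqrt s\,K^{-d}$, where $C_0=C_0(d,L)$ is large. Let $\widehat S$ be the active set of a minimizer of

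$$\sum_{i=1}^n|\mathbf y_i-F(\mathbf x_i)|^2\quad\text{over } F\in\bigcup_{|T|\le s}\mathcal N_T.\tag{3}$$

The size of each net is controlled by the parameter count

$$D(K)=\min\{r_1s+r_2K+r_3q+r_1r_2r_3,\ sqK\}.$$

This estimator uses the parameters defining $\mathcal F$, but not the design density or the error law. It is not computationally efficient.

### 2.3 Relation to earlier work

The closest result is that of Reeves et al. (2019), following Gamarnik and Zadik (2017). They consider linear regression with a Gaussian design, binary coefficients and noise variance $\sigma^2$. For sufficiently sparse signals and large $s/\sigma^2$, they prove an all-or-nothing transition at $n=2s\log(p/s)/\log(1+s/\sigma^2)$. Our term $\kappa_1$ below is the analogue of their constant. Scarlett and Cevher (2017) bound the sample size for support recovery in general probabilistic models through mutual information. Verzelen (2012) studies minimax risks in linear models when $s\log(p/s)$ exceeds $n$.

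For additive regression, Huang et al. (2010) and Wahl (2014) give sufficient conditions for consistent selection. At constant signal strength, Wahl's Corollary 3 requires $s^{1+1/(2d)}\log^4p\lesssim n$, under Sobolev smoothness and a weaker design assumption than ours. Butucea and Stepanova (2017) obtain sharp constants in the Gaussian white noise model, where components do not interfere with one another. Comminges and Dalalyan (2012) treat regression functions that need not be additive. We know of no earlier sharp threshold for additive regression with $s\log p\gg n$, even for one response.

Our proofs use several known ideas. Reducing concentration bounds to random signs is classical (Rogozin, 1961; Aizenman et al., 2009). A lemma combining anti-concentration at two scales appears in Bhattacharya et al. (2025). The principle that recovery at the information bound forces total failure beyond it appears in Reeves et al. (2019) and Niles-Weed and Zadik (2021).

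### 2.4 Asymptotic properties

We impose the following conditions.

**(C1)** The $\mathbf x_i$ are i.i.d. with a density on $[0,1]^p$ between $M^{-1}$ and $M$, for a fixed $M$.

**(C2)** The $\boldsymbol\epsilon_i$ are i.i.d. and independent of the predictors, with $E\exp(\mathbf t^{\mathrm T}\boldsymbol\epsilon_i)\le\exp(\|\mathbf t\|_2^2/2)$ for all $\mathbf t$.

**(C3)** For fixed $a>0$ and $b,u,\gamma\ge0$,
$$s=n^{a+o(1)},\qquad q=n^{b+o(1)},\qquad v=n^{-u+o(1)},$$
and both $r_2$ and $r=\min\{r_1,r_2,s\}$ are $n^{\gamma+o(1)}$. If $d\ge1$, then $u\ne2da$.

**(C4)** For some fixed $c>0$, either $r_1s+r_3q+r_1r_2r_3\le n^{1-c}$, or the model is unrestricted and $s\le n^{1-c}$.

Conditions (C1) and (C2) correspond to (A1) and (A3) of Liu et al. (2024). The requirement that $r$ and $r_2$ have the same exponent holds if $r_2\le r_1\le s$ or if the ranks are bounded. Condition (C4) keeps the part of the parameter count that does not involve $K$ polynomially below $n$.

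Define $\kappa=\min\{\kappa_1,\kappa_2,\kappa_3\}$, where

$$\kappa_1=\frac{a+b-u}{2},\qquad \kappa_2=d(1-\gamma)-\frac u2,$$

$$\kappa_3=\begin{cases}\dfrac{(2d+1)a-u}{2},&u>2da,\\[2mm] \dfrac{(1+d)a-u}{2(1-d)},&u\le2da,\ d<1,\\[2mm] \infty,&u<2da,\ d\ge1.\end{cases}$$

The case excluded in (C3) is the one at which $\kappa_3$ jumps.

An estimator achieves *almost full selection* if $|\widehat S\triangle S|/s\to0$ in probability, uniformly over $\mathcal F$ and over the laws in (C1) and (C2).

We say that *nothing can be recovered* if, for the uniform design and $N(0,\mathbf I_q)$ errors, there is a prior on $\mathcal F$ with $|S|=s$ such that

$$E|\widetilde S\cap S|=o(s),\qquad E\sum_j\|\widetilde f_j-f_j\|^2\ge(1-o(1))\,E\sum_j\|f_j\|^2$$

for all estimators $\widetilde S$ with $|\widetilde S|\le s$ and all estimators $\widetilde f_j$. The second inequality says that no estimator improves on zero.

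**Theorem 1.** *Assume (C1)–(C4) and $\kappa>0$.*

*(i) If $\limsup s\log p/(n\log n)<\kappa$, then for a suitable $K$ the estimator (3) satisfies $|\widehat S\triangle S|\le2s/\log^2n$ with probability tending to one uniformly. In particular, it achieves almost full selection.*

*(ii) If $\liminf s\log p/(n\log n)>\kappa$, then nothing can be recovered.*

**Remark 1.** Each $\kappa_i\log n$ bounds the information about $S$ per observation in a least favorable example.

- The term $\kappa_1$ is due to the errors, and it grows with the number of responses.
- The term $\kappa_2$ is due to oscillations of the components at frequency about $n/r$. They have too many parameters to be learned, and they act as noise common to all responses.
- The term $\kappa_3$ is due to components that are constant between short ramps. Their sum nearly always lies on a lattice, so measuring it more precisely reveals little.

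**Remark 2.** For constant $v$, the theorem gives the following values.

| Model | $\kappa$ |
|---|---|
| Bounded ranks, $d\ge1$ | $(a+b)/2$ |
| Bounded ranks, $d<1$ | $\min\{(a+b)/2,\ d,\ (1+d)a/(2-2d)\}$ |
| Unrestricted, $q=1$ | $\min\{a/2,\ d(1-a)\}$ |

All three terms occur. For bounded ranks and $d=2/3$, the unique minimum is $\kappa_1$ at $(a,b)=(0.1,0.1)$, $\kappa_2$ at $(0.8,0.8)$, and $\kappa_3$ at $(0.1,0.8)$. When $d<1$, responses beyond $q=s^{2d/(1-d)}$ do not raise the threshold. When $q=1$, bounded ranks raise it exactly when $a>2d/(2d+1)$.

**Remark 3.** Take $d=2$, $q=1$, ranks one, constant $v$, $s\asymp n^{1/4}$, $K\asymp n^{1/5}$ and $\log p\asymp n^{0.76}$. Under the uniform design, the hypotheses of Theorem 2 of Liu et al. (2024) hold with tuning parameter $n^{-0.1}$. Yet $s\log p\asymp n^{1.01}$, so nothing can be recovered. This does not contradict their theorem. It shows that its hypotheses cannot yield a selection guarantee for any estimator computed from the data.

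## 3 Exact selection and polynomial dimension

Exact selection needs a second step. We repeat (3) with a resolution $K'$, searching only over sets $T$ with $|T\triangle\widehat S|\le2s/\log^2n$. Let $\breve S$ be the resulting active set.

**Theorem 2.** *In the setting of Theorem 1(i), suppose that*

$$s(K')^{-2d}=o(v),\qquad D(K')\log n=o\big(n\min\{qv,\ v^{1/(2d+1)}\}\big).\tag{4}$$

*Then $P(\breve S=S)\to1$ uniformly.*

**Remark 4.** Condition (4) does not involve $p$. For bounded ranks and constant $v$, it holds with $K'=s$. The transition is then directly from exact selection to no recovery. Below the threshold, any estimator refitted on $\breve S$ equals its oracle version with probability tending to one.

The effect of low rank is larger when $p$ is polynomial in $s$.

**Theorem 3.** *Assume (C1) and (C2). Let $q=1$, let $v$ be constant, and let $s\to\infty$ with $p=s^{\beta+o(1)}$ for a fixed $\beta>1$. Put*

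$$n^*=\frac{s\log(p/s)}{d\log\log p}.$$

*(i) In the unrestricted model, for each fixed $\varepsilon\in(0,1)$, almost full selection is possible if $n\ge(1+\varepsilon)n^*$, and nothing can be recovered if $n\le(1-\varepsilon)n^*$.*

*(ii) If the ranks are bounded, almost full selection is possible once $n\ge Cs$, for a sufficiently large constant $C$.*

## 4 Conclusion

Under (C1)–(C4) with $\kappa>0$, the largest dimension compatible with almost full selection satisfies $\log p\sim\kappa(n/s)\log n$. Additional responses and low ranks raise the constant, but only up to a limit set by the smoothness class. We have not treated $q\ge n$, the boundary excluded in (C3), or adaptation to unknown parameters of $\mathcal F$. The threshold for polynomial-time methods is a separate question.

## Appendix: Proofs

Call $h:[0,1]\to\mathbb R^q$ *admissible* if its coordinates lie in $\mathcal H(d,L)$, $\int h=0$ and $\|h\|^2\ge v$. For admissible $h_1,\dots,h_k$ and independent uniform variables $U_j,U_j'$, put

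$$W=\sum_{j=1}^kh_j(U_j),\qquad \Delta_j=h_j(U_j)-h_j(U_j'),\qquad Q(W,\delta)=\sup_yP(|W-y|\le\delta).$$

Let $G$ be an independent Gaussian vector with $\langle G,y\rangle\sim N(0,|y|^2)$, and let $w=v^{1/(2d+1)}$.

Define $\Psi(k,\lambda)=-\log\sup Ee^{-\lambda|W-y|^2}$. Here the supremum is over $y$, over admissible functions, and over all joint densities of $(U_1,\dots,U_k)$ whose supremum is at most $M^2$ times their infimum. Conditioning preserves this ratio bound, so $\Psi$ is nondecreasing in $k$. If the expectation is always at most $A\le1$ under the uniform density, then

$$e^{-\Psi(k,\lambda)}\le\min\{M^2A,\ 1-M^{-2}(1-A)\}.\tag{5}$$

### Anti-concentration

**Lemma 1.** *Let $h$ be admissible and $B=\sup|h|$. If $d\ge1$, then $h$ has Lipschitz constant at most $CB^{1-1/d}$. For all $d$, we have $\|h\|^2\ge cB^{2+1/d}$.*

*Proof.* The first claim is immediate for $d=1$, so let $d>1$. For a unit vector $e$, the function $g=\langle e,h\rangle$ lies in $\mathcal H(d,L)$. On an interval of length $\ell=(B/L)^{1/d}\le1$ containing $x$, its Taylor polynomial at $x$ is bounded by $2B$. Markov's inequality for polynomials gives $|g'(x)|\le CB/\ell$, proving the first claim.

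By that claim, or by the Hölder condition if $d<1$, we have $|h|\ge B/2$ on an interval of length $cB^{1/d}$. This proves the second claim. ∎

The next lemma is a dimension-free form of the Kolmogorov–Rogozin inequality.

**Lemma 2.** *If $P(|\Delta_j|\ge t)\ge\pi$ for all $j\le k$, then $Q(W,\delta)\le C(1+\delta/t)/\sqrt{k\pi}$.*

*Proof.* We may assume $k\pi\ge1$. Generate the $j$th summand by choosing between $h_j(U_j)$ and $h_j(U_j')$ with a fair coin. By Chebyshev's inequality, except with probability $4/(k\pi)$, there are $N\ge k\pi/2$ indices with $|\Delta_j|\ge t$. Condition on all pairs and on the coins of the other indices. The sum is then a translate of $Z=\sum\pm\Delta_j/2$, taken over these $N$ indices.

Call $G$ good if $|\langle G,\Delta_j\rangle|\ge t/10$ for at least half of them. Each index fails with probability below $0.08$, so $G$ is good with probability at least $0.84$. Also, $|y'|\le\delta$ implies $P(|\langle G,y'\rangle|\le2\delta)\ge3/4$. Hence

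$$P(|Z-y|\le\delta)\le2P\big(G\text{ is good},\ |\langle G,Z-y\rangle|\le2\delta\big).$$

By Erdős (1945), a randomly signed sum of $N'$ real numbers of modulus at least $t'$ lies in any open interval of length $2t'$ with probability at most $(N')^{-1/2}$. Applying this given $G$ bounds the right side by $C(1+\delta/t)/\sqrt N$. ∎

The main estimate says that $W$ is spread out down to relative resolution $n^{-\kappa_3}$.

**Lemma 3.** *Assume (C3) and fix $0<\theta<\kappa_3$. Put $\delta=\sqrt{sv}\,n^{-\theta}$. Uniformly over $k\ge s/\log^2n$ and over admissible functions,*

$$Q(W,\delta)\le n^{-\theta+o(1)}.$$

*Consequently, with $\lambda_\theta=n^{2\theta}\log^2n/(sv)$,*

$$\Psi(k,\lambda_\theta)\ge(\theta-o(1))\log n.\tag{6}$$

*Proof. Step 1: the coarse scale.* We have $E|\Delta_j|^2\ge2v$ and $|\Delta_j|\le2L$. Values of $|\Delta_j|$ below $\sqrt v$ contribute at most $v$ to this expectation. Thus one of the $O(\log n)$ numbers $t=2^i\sqrt v\in[\sqrt v,2L]$ satisfies

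$$P(|\Delta_j|\ge t)\ge\frac{cv}{t^2\log n}.$$

At least $ck/\log n$ indices share the same $t$. Split them into halves $J_0,J_1$, with sums $W_0,W_1$. Dropping the other summands can only increase $Q$. Lemma 2 gives, for all $\delta'>0$,

$$Q(W_0,\delta')\le n^{o(1)}(t+\delta')/\sqrt{sv}.\tag{7}$$

This proves the claim when $t\le24\delta$. From now on, assume $t>24\delta$ and put $\eta=1/\log n$.

*Step 2: jumps of a prescribed size.* Fix $j\in J_1$ and $\tau\in[\delta,t/8]$, and write $h=h_j$. We construct a measure-preserving map $\varphi$ of $[0,1]$ such that

$$\tau\le|h(\varphi(x))-h(x)|\le(1+\eta)\tau\tag{8}$$

on a set of measure at least $n^{-a+c}$, where $c>0$ does not depend on $j$ or $\tau$.

Let $B=\sup|h|\ge t/2$. Since $\int h=0$, there are $x_0<x_*$ with $|h(x_*)-h(x_0)|\ge B$. Let $x_{i+1}$ be the first point after $x_i$ at which $|h(x_{i+1})-h(x_i)|=(1+\eta/2)\tau$. By the triangle inequality and $B\ge4\tau$, this process makes at least $cB/\tau$ steps.

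Put $\ell=(\eta\tau/4L)^{1/d}$ if $d<1$, and $\ell=c\eta\tau B^{1/d-1}$ if $d\ge1$. By the Hölder condition or Lemma 1, $h$ changes by at most $\eta\tau/4$ over any distance up to $\ell$. In particular, $x_{i+1}-x_i>2\ell$.

For each even $i$ such that $x_{i+1}$ exists, let $\varphi$ exchange $[x_i,x_i+\ell]$ and $[x_{i+1}-\ell,x_{i+1}]$ by translation. Let it fix all other points. Then (8) holds on these intervals, whose total length is at least

$$c\,\frac{B\ell}{\tau}\ge c\eta^2\times\begin{cases}B\tau^{1/d-1},&d<1,\\ B^{1/d},&d\ge1.\end{cases}$$

Write $\delta=n^{-\zeta+o(1)}$, where $\zeta=\theta-(a-u)/2$. We have $\tau\ge\delta$ and $B\ge\max\{\delta,\sqrt v/2\}$. The total length is therefore at least $n^{-e+o(1)}$, where

$$e=\begin{cases}\zeta/d,&u>2da,\\ u/2+\zeta(1-d)/d,&u\le2da,\ d<1,\\ u/(2d),&u<2da,\ d\ge1.\end{cases}$$

In the first two cases, $e<a$ is equivalent to $\theta<\kappa_3$. In the third, $e<a$ holds directly. This completes the construction.

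*Step 3: one random bit at each scale.* Put $\tau_i=3\delta(2+\eta)^i$, and let $m$ be the number of $i\ge0$ with $\tau_i\le t/8$. Since $m=O(\log n)$, the factor $(1+\eta/2)^m$ is bounded. Thus $2^{-m}\le C\delta/t$. Also,

$$\tau_i-(1+\eta)\sum_{i'<i}\tau_{i'}=3\delta.\tag{9}$$

Split $J_1$ into blocks $0,\dots,m-1$, each of size at least $n^{a-o(1)}$. For $j$ in block $i$, take the map $\varphi_j$ from Step 2 with $\tau=\tau_i$. Generate $U_j$ by drawing a uniform $V_j$ and choosing between $V_j$ and $\varphi_j(V_j)$ with a fair coin.

Except with probability $m\exp(-n^{c/2})$, every block has an index at which $V_j$ satisfies (8). Choose the first such index in each block. Condition on all $V_j$ and on all coins except those of the chosen indices.

By (9), $W_1$ is now a translate of a variable $Z$ that is uniform on $2^m$ points. These points are at least $3\delta$ apart, and $|Z|\le\tau_m\le t$. The event $|W_0+Z-y|\le\delta$ forces $|W_0-y|\le2t$. Given $W_0$, it allows at most one value of $Z$. By (7),

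$$Q(W,\delta)\le2^{-m}Q(W_0,2t)+me^{-n^{c/2}}\le n^{-\theta+o(1)}.$$

Finally, $Ee^{-\lambda_\theta|W-y|^2}\le Q(W,\delta)+e^{-\log^2n}$, so (5) gives (6). ∎

For exact selection we also need a bound that covers small $k$.

**Lemma 4.** *If $0<\lambda\le\min\{1/(kv),\,w/v\}$, then $\Psi(k,\lambda)\ge c\lambda kv$.*

*Proof.* Work under the uniform density, and let $W'=\sum_jh_j(U_j')$. Put

$$A_j=E\big[1-\cos(\sqrt\lambda\langle G,\Delta_j\rangle)\,\big|\,G\big],\qquad A=\sum_jA_j.$$

Each $A_j$ lies in $[0,1]$, because $1-A_j$ is the squared modulus of a characteristic function. Hence

$$\big(Ee^{-\lambda|W-y|^2}\big)^2\le Ee^{-\lambda|W-W'|^2/2}=E\prod_j(1-A_j)\le Ee^{-A}.$$

Let $\Gamma=\sum_jE\min\{1,\lambda|\Delta_j|^2\}$. Then $EA=\sum_jE(1-e^{-\lambda|\Delta_j|^2/2})\ge\Gamma/3$. Minkowski's inequality and $1-\cos x\le\min\{2,x^2/2\}$ give $(EA^2)^{1/2}\le2\Gamma$. By the Paley–Zygmund inequality, $P(A\ge\Gamma/6)\ge1/144$. Therefore $Ee^{-A}\le1-c\min\{1,\Gamma\}$.

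With $B_j=\sup|h_j|$, Lemma 1 gives $\|h_j\|^2/B_j^2\ge cw$. Thus

$$\Gamma\ge\sum_j2\|h_j\|^2\min\{\lambda,(2B_j)^{-2}\}\ge ck\min\{\lambda v,w\}=c\lambda kv.$$

Since $\lambda kv\le1$, the result follows from (5). ∎

### The least squares bound

Define the distance between two sets $S,T$ as $\max\{|S\setminus T|,|T\setminus S|\}$.

**Lemma 5.** *Assume (C1) and (C2), and let $\rho^2/(sK^{-2d})\to\infty$. There are $F^\circ\in\mathcal N_S$ and an event $\mathcal A$, with $P(\mathcal A)\to1$ uniformly, having the following property. For $1\le k\le s$ and $0<\lambda\le q/16$, consider the net functions whose active sets are at distance $k$ from $S$. The probability that $\mathcal A$ holds and one of them fits the data at least as well as $F^\circ$ is at most*

$$\exp\Big\{k\log\frac{e^2ps}{k^2}+CD(K)\log(2K)+3n\lambda\rho^2-n\Psi(k,\lambda)\Big\}.\tag{10}$$

*Proof.* Project each component onto a spline space of dimension at most $CK$ with approximation error $CK^{-d}$ (Schumaker, 2007). In an orthonormal basis, the coefficient tensor divided by $\sqrt q$ has Frobenius norm at most $L\sqrt s$ and rank at most $(r_1,r_2,r_3)$.

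The $n_1\times n_2\times n_3$ tensors of this rank and norm at most one have an $\varepsilon$-cover of size $(C/\varepsilon)^{r_1r_2r_3+\sum_in_ir_i}$. It is obtained by covering the core in Frobenius norm and the factors in operator norm, as in Rauhut et al. (2017). They also have a cover of size $(C/\varepsilon)^{n_1n_2n_3}$. Take $\varepsilon=K^{-d}$ and cover $\boldsymbol\mu$ as well. For large $C_0$, each resulting ball contains at most one point of $\mathcal N_T$. Hence

$$\log|\mathcal N_T|\le CD(K)\log(2K).$$

Let $F$ be the true function. By maximality, some $F^\circ\in\mathcal N_S$ lies within $C_0\sqrt sK^{-d}$ of it. Put $e_i^\circ=(F^\circ-F)(\mathbf x_i)$ and $\mathcal A=\{\sum_i|e_i^\circ|^2\le n\rho^2\}$. Markov's inequality and (C1) give $P(\mathcal A)\to1$.

For a competitor $F'$, put $e_i'=(F'-F)(\mathbf x_i)$. Its criterion minus that of $F^\circ$ is

$$Z=\sum_i\big(|e_i'|^2-|e_i^\circ|^2-2\langle\boldsymbol\epsilon_i,e_i'-e_i^\circ\rangle\big).$$

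Let $X$ denote the design. By (C2) and $\lambda\le q/16$,

$$\begin{aligned}P(Z\le0\mid X)&\le E(e^{-2\lambda Z}\mid X)\\&\le\exp\sum_i\Big(-2\lambda|e_i'|^2+2\lambda|e_i^\circ|^2+\frac{8\lambda^2}{q}|e_i'-e_i^\circ|^2\Big)\\&\le\exp\sum_i\big(-\lambda|e_i'|^2+3\lambda|e_i^\circ|^2\big).\end{aligned}$$

There are $k$ predictors active in one of $F,F'$ and inactive in the other. Conditioning on the remaining predictors gives $Ee^{-\lambda|e_i'|^2}\le e^{-\Psi(k,\lambda)}$. At most $(es/k)^k(ep/k)^k$ sets are at distance $k$ from $S$. Independence over $i$ and a union bound give (10). ∎

The first term in the exponent of (10) increases with $k\le s$, so it is at most $s\log(e^2p/s)$.

### A criterion for total failure

In all our priors, the design is uniform, $\boldsymbol\mu=0$, and $S$ is uniform among the sets of size $s$. All responses share one regression function. The vector $Y\in\mathbb R^n$ of response averages is then sufficient given $X$, and its errors have variance $\sigma^2=1/q$.

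Identify a scalar function $g$ with the vector function having $q$ equal coordinates. Put $\mathbf W_T=(\sum_{j\in T}g(x_{ij}))_{i\le n}$ and $H_0=\log\binom ps$. We write $H$, $\mathsf h$ and $I$ for entropy, differential entropy and mutual information.

**Lemma 6.** *Consider such a prior, with $v\le\|f_j\|^2\le Cv$ for $j\in S$, and an admissible scalar function $g$. Suppose that $R\to\infty$, $s=o(H_0)$, and $H_0\ge(1+\varepsilon)nR$ for a fixed $\varepsilon>0$. Suppose also that:*

*(a) $I(S;Y\mid X)\le(1+o(1))nR$;*

*(b) for each fixed $\alpha\in(0,1)$, there is a sequence $\lambda$ with $\lambda E\|Y-\mathbf W_S\|_2^2=o(n)$ and, eventually, $\Psi(\lceil\alpha s\rceil,\lambda)\ge(1-\alpha)R$.*

*Then nothing can be recovered.*

*Proof.* Draw $S'$ from the posterior, independently of $S$ given $(X,Y)$. By (a),

$$H(S'\mid X,S)\ge H(S'\mid X,Y,S)=H(S\mid X,Y)\ge H_0-(1+o(1))nR.\tag{11}$$

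Fix $\alpha$ and take $\lambda$ from (b). Let $\mathcal E=\{\lambda\|\mathbf W_S-\mathbf W_{S'}\|_2^2\le n\}$. Since $(S',X,Y)$ and $(S,X,Y)$ have the same law, $P(\mathcal E^c)\to0$.

Let $N_k$ count the sets $T$ of size $s$ with $|S\setminus T|=k$ and $\lambda\|\mathbf W_S-\mathbf W_T\|_2^2\le n$. Without the last restriction, their number is at most

$$2^s(ep/k)^k\le(2e)^s(p/s)^k\le\exp(2s+kH_0/s).$$

If $k\ge\alpha s$, each set meets the restriction with probability at most $\exp\{n-(1-\alpha)nR\}$, by Markov's inequality and (b). Thus, for every $0\le k\le s$,

$$EN_k\le e^{\Lambda_k},\qquad \Lambda_k=2s+n+\alpha H_0+\frac ks\{H_0-(1-\alpha)nR\}.$$

Put $k^*=|S\setminus S'|$. Given $X$, $S$, $k^*$ and $\mathcal E$, the set $S'$ has at most $N_{k^*}$ possible values. Hence

$$H(S'\mid X,S)\le\log(2s+2)+P(\mathcal E^c)H_0+E\Lambda_{k^*}+E\log\Big(1+\sum_kN_ke^{-\Lambda_k}\Big).$$

By Jensen's inequality, the last term is at most $\log(s+2)$. Comparing with (11) gives

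$$(1-Ek^*/s)(H_0-nR)\le(2\alpha+o(1))H_0.$$

Since $H_0-nR\ge\varepsilon H_0/(1+\varepsilon)$ and $\alpha$ is arbitrary, $E|S\cap S'|=o(s)$.

Let $\pi_j=P(j\in S\mid X,Y)$, so that $E\sum_j\pi_j^2=E|S\cap S'|=o(s)$. If $|\widetilde S|\le s$, the Cauchy–Schwarz inequality gives $E|\widetilde S\cap S|=E\sum_{j\in\widetilde S}\pi_j=o(s)$.

Finally, $\|E(f_j\mid X,Y)\|^2\le Cv\pi_j^2$. The Bayes estimation risk is therefore at least $E\sum_j\|f_j\|^2-o(sv)$, as required. ∎

### Proof of Theorem 1

*Part (i).* Choose $\theta$ with $\limsup s\log p/(n\log n)<\theta<\kappa$. Choose a fixed $\eta>0$ with $d(1-\gamma-\eta)-u/2>\theta$, and set

$$K=\lceil n^{1-\gamma-\eta}\rceil,\qquad \rho^2=sK^{-2d}\log n,\qquad \lambda=\lambda_\theta.$$

By (C3) and (C4), $D(K)\log(2K)=o(n)$. The inequality $\theta<\kappa_1$ gives $\lambda=o(q)$, and the choice of $\eta$ gives $\lambda\rho^2\to0$. By (6), for $k\ge s/\log^2n$ the exponent in (10) is at most

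$$s\log p+o(n)-(\theta-o(1))n\log n\le-cn\log n.$$

Summing over $k\le s$ proves (i).

*Part (ii).* For each finite $\kappa_i$, we construct a prior with

$$I(S;Y\mid X)\le(\kappa_i+o(1))n\log n.\tag{12}$$

Fix a $C^\infty$ function $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $\int\psi^2=1$. Take $v_0$ so small that $2\sqrt{v_0}\,\psi\in\mathcal H(d,L/2)$ and $4\sqrt{v_0}\le L/2$.

**Prior 1: a common smooth component.** Set $f_{jl}=g=2\sqrt v\,\psi$ for $j\in S$. All ranks are one. The Gaussian maximum entropy bound gives $I(S;Y\mid X)\le(n/2)\log(1+4sqv)$, which is (12) for $i=1$.

**Prior 2: fine oscillations.** Keep the same $g$, and put $K=\lceil2n/r\rceil$ and $N=rK$. Split $S$ by a fixed rule into $r$ groups with sizes between $s/(2r)$ and $2s/r$. For $j$ in group $m$, set

$$f_{jl}(x)=g(x)+c_1K^{-d}\sum_{k=0}^{K-1}\xi_{mk}\,\psi(Kx-k),$$

where the $\xi_{mk}$ are independent and uniform on $[-1,1]$. For small $c_1$ these functions lie in $\mathcal H(d,L)$, and the ranks are at most $(r,r,1)$. Since $\kappa_2>0$, we have $K^{-2d}=o(v)$, so eventually $v\le\|f_j\|^2\le9v$.

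With $\nu^2=c_1^2sK^{-2d}$, the data take the form

$$Y=\mathbf W_S+\nu\mathbf Z\boldsymbol\xi+\sigma\mathbf e,\qquad \mathbf e\sim N(0,\mathbf I_n).$$

Given $S$, the rows $\mathbf z_i\in\mathbb R^N$ of $\mathbf Z$ are i.i.d. Each equals $s^{-1/2}$ times a sum of $s$ independent centered vectors of norm at most $\sup|\psi|$. Its covariance $\Sigma$ is diagonal, with entries in $[1/(2N),2/N]$.

Let $\mathbf P_i$ project onto the orthogonal complement of $\mathbf z_1,\dots,\mathbf z_{i-1}$. Its rank is at least $N/2$. Condition on $S$ and these earlier rows. Expanding the square over the $s$ independent vectors gives

$$E\|\mathbf P_i\mathbf z_i\|_2^2=\operatorname{tr}(\mathbf P_i\Sigma)\ge\tfrac14,\qquad \operatorname{Var}\|\mathbf P_i\mathbf z_i\|_2^2\le\frac{\sup\psi^4}{s}+2\operatorname{tr}\{(\mathbf P_i\Sigma)^2\}\le\frac Cs.$$

Thus $P(\|\mathbf P_i\mathbf z_i\|_2^2<1/8)\le C/s$.

We use the inequality of Zamir and Feder (1993): if $\mathbf V$ has independent coordinates with finite differential entropies, and $\widetilde{\mathbf V}$ has independent Gaussian coordinates with the same entropies, then $\mathsf h(\mathbf A\mathbf V)\ge\mathsf h(\mathbf A\widetilde{\mathbf V})$ for every matrix $\mathbf A$ of full row rank.

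The Gaussian with the entropy of $\xi_{mk}$ has variance $2/(\pi e)>1/5$. Taking $\mathbf V=(\boldsymbol\xi,\mathbf e)$, we obtain

$$\begin{aligned}\mathsf h(Y\mid X,S)&\ge\tfrac12E\log\det\{2\pi e(\sigma^2\mathbf I_n+\nu^2\mathbf Z\mathbf Z^{\mathrm T}/5)\}\\&\ge\tfrac12\sum_iE\log\{2\pi e(\sigma^2+\nu^2\|\mathbf P_i\mathbf z_i\|_2^2/5)\}.\end{aligned}$$

The second inequality follows by applying Gram–Schmidt to the rows of $[\nu\mathbf Z/\sqrt5,\ \sigma\mathbf I_n]$.

Since $\kappa_1>0$, eventually $EY_i^2\le\sigma^2+9sv\le10sv$. Hence $\mathsf h(Y\mid X)\le(n/2)\log(20\pi e\,sv)$. Subtracting gives

$$I(S;Y\mid X)\le\frac n2\log(CvK^{2d})+\frac{Cn}{s}\log(1+q\nu^2).\tag{13}$$

This is (12) for $i=2$.

**Prior 3: plateaus and staircases.** Suppose $\kappa_3<\infty$. We construct $g_0$ with variance between $v$ and $Cv$, taking values in $\delta\mathbb Z$ outside a set of ramps of total length at most $1/(s\log n)$, where

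$$\sqrt{sv}/\delta=n^{\kappa_3+o(1)}.\tag{14}$$

We then set $f_{jl}=g=g_0-\int g_0$ for $j\in S$, so all ranks are one.

First let $u>2da$. Put $\ell=1/(2s\log n)$, $\delta=c_2\ell^d$ and $t=2v/\delta^2$. Then $t\to0$, and $t/\ell\to\infty$ because $\kappa_3>0$. Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$g_0(x)=\delta\{\chi(x/\ell)-\chi((x-\ell-t)/\ell)\}.$$

This is a plateau of height $\delta$ and length $t$ between two ramps of length $\ell$. Its variance is $(2+o(1))v$. For small $c_2$ we have $g\in\mathcal H(d,L)$, and (14) holds.

Next let $u\le2da$ and $d<1$. For an integer $m$, put $B=4\sqrt v$, $\delta=B/m$ and $\ell=(4\delta/L)^{1/d}$. Take the smallest $m\ge\log n$ for which $m\ell\le1/(s\log n)$. Then

$$m=n^{(da-u/2)/(1-d)+o(1)},$$

which gives (14). Let $g_0(0)=0$, let $g_0$ rise linearly by $\delta$ on each $[i/m,i/m+\ell]$ with $0\le i<m$, and let it be constant between these ramps.

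Since $|g_0(x)-Bx|\le\delta$, its variance is $(4/3+o(1))v$. Over a distance $t\le\ell$, it changes by at most $\delta t/\ell\le Lt^d/4$. Over a distance $t>\ell$, it changes by at most $Bt+2\delta\le Lt^d$. Thus $g\in\mathcal H(d,L)$.

In either case, let $V=\sum_{j\in S}g_0(x_{1j})$. Let $J$ indicate that some $x_{1j}$ with $j\in S$ lies on a ramp, so $P(J=1)\le1/\log n$. Given $J=0$, the variable $V/\delta$ is integer valued with variance at most $Csv/\delta^2$. An integer variable with variance $\omega$ has entropy at most $\frac12\log\{2\pi e(\omega+1/12)\}$. Therefore

$$\begin{aligned}\frac1nI(S;Y\mid X)\le I(V;Y_1)&\le\log2+H(V\mid J=0)+\frac{\log(1+Cs^2q)}{2\log n}\\&\le\log(\sqrt{sv}/\delta)+C.\end{aligned}$$

By (14), this is (12) for $i=3$.

**Completion of the proof.** Use a prior with $\kappa_i=\kappa$, and set $R=\kappa\log n$. Since $H_0\ge s\log(p/s)$ and $s\log s=o(n)$, the conditions on $H_0$ in Lemma 6 hold. Condition (a) is (12).

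For (b), take $\theta=(1-\alpha/2)\kappa$ and $\lambda=\lambda_\theta$. The bound on $\Psi$ follows from (6). The quantity $E\|Y-\mathbf W_S\|_2^2/n$ equals $\sigma^2$ under Priors 1 and 3, and is at most $\sigma^2+\nu^2$ under Prior 2. Finally, $\lambda\sigma^2\to0$ because $\theta<\kappa_1$, and $\lambda\nu^2\to0$ because $\theta<\kappa_2$. Lemma 6 proves (ii). ∎

Under Prior 3, Chebyshev's inequality shows that $V$ has an atom of mass at least $n^{-\kappa_3-o(1)}$. Hence the range of $\theta$ in Lemma 3 cannot be extended beyond $\kappa_3$.

### Proof of Theorem 2

On the event in Theorem 1(i), the second search includes $S$, and all sets in it are within distance $4s/\log^2n$ of $S$. It therefore suffices to sum (10), at resolution $K'$, over $1\le k\le4s/\log^2n$. That bound covers all sets at distance $k$, so reusing the data causes no difficulty.

Put $\Phi=\min\{qv,w\}\le1$. Since $\kappa_1>0$ and $\kappa_3>0$, we have $s\Phi\ge n^c$. By (4), we can choose $\rho$ in Lemma 5 with $\rho^2=o(v)$. Take

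$$\lambda=\min\{q/16,\ 1/(kv),\ w/v\},$$

so that $\lambda kv\asymp\min\{1,k\Phi\}$. Lemma 4 gives

$$\Psi(k,\lambda)-3\lambda\rho^2\ge c\min\{1,k\Phi\}.$$

The first term in the exponent of (10) is at most $Ckn\log n/s$. This is $o(n\min\{1,k\Phi\})$, uniformly over the stated range of $k$. The second term is $o(n\Phi)$ by (4). The sum is thus at most

$$\sum_{k=1}^s\exp(-cn\min\{1,k\Phi\})\le se^{-cn}+\sum_{k\ge1}e^{-cnk\Phi}\to0.\qquad∎$$

### Proof of Theorem 3

For constant $v$, we have $P(|\Delta_j|\ge\sqrt v)\ge v/(4L^2)$. Lemma 2 gives $Q(W,\delta)\le C(1+\delta)/\sqrt k$. Since

$$Ee^{-\lambda|W-y|^2}=\int_0^\infty P\big(|W-y|\le\sqrt{t/\lambda}\big)e^{-t}\,dt,$$

inequality (5) yields

$$\Psi(k,\lambda)\ge\tfrac12\log(\lambda k)-C,\qquad 0<\lambda\le1.\tag{15}$$

*Part (i).* Since data can be discarded, it suffices to treat $n=\lceil(1+\varepsilon)n^*\rceil$ and $n=\lfloor(1-\varepsilon)n^*\rfloor$. Put $m=n/s$ and $R=d\log m$. Then

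$$m\to\infty,\qquad m=O(\log s),\qquad H_0\sim s\log(p/s)\sim n^*R.$$

For the larger sample size, take $K=\lceil m/\log m\rceil$, $\rho^2=sK^{-2d}\log m$ and $\lambda=\rho^{-2}\to0$. Then $D(K)\log(2K)=O(n)$. For $k\ge s/\log m$, inequality (15) gives $\Psi(k,\lambda)\ge(1-o(1))R$. The exponent in (10) is therefore at most

$$(1+o(1))n^*R+O(n)-(1-o(1))nR\le-cnR.$$

Summing over $k$ proves almost full selection.

For the smaller sample size, use Prior 2 with $r=s$ and $K=\lceil2m\rceil$. Its analysis applies because $K^{-2d}=o(v)$, $sv\to\infty$ and $n\ge s$. Inequality (13) gives $I(S;Y\mid X)\le nR+O(n)$.

With $\lambda=K^{2d}/(s\log m)$, we have $\lambda(1+\nu^2)\to0$. By (15), $\Psi(\lceil\alpha s\rceil,\lambda)\ge(1-o(1))R$ for every fixed $\alpha$. Lemma 6 shows that nothing can be recovered.

*Part (ii).* Take $K=s$, $\rho=1$ and $\lambda=1/16$. Since $d>1/2$, we have $sK^{-2d}\to0$. Bounded ranks give $D(K)\le Cs$. For $k\ge\sqrt s$, inequality (15) bounds the exponent in (10) by

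$$Cs\log s+Cn-\tfrac14n\log s.$$

This is at most $-cn\log s$ once $n/s$ exceeds a large constant. Hence $|\widehat S\triangle S|\le2\sqrt s$ with probability tending to one. ∎

## Appendix: Table of notations

| Symbol | Meaning |
|---|---|
| $n,p,q$ | numbers of observations, predictors and responses |
| $S,s$ | active set and the bound on its size |
| $d,L$ | Hölder exponent and radius |
| $v$ | lower bound on $q^{-1}\sum_l\int f_{jl}^2$ for active $j$ |
| $r_1,r_2,r_3$ | Tucker ranks, with $r=\min\{r_1,r_2,s\}$ |
| $a,b,u,\gamma$ | growth exponents of $s,q,1/v,r$ |
| $D(K)$ | parameter count at resolution $K$ |
| $Q,\Psi$ | concentration function and its exponential counterpart |
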